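# Almost Every Sequential Bilevel Linear Program Can Be Learned from Exact Feedback in Quadratically Many Periods

Claude

*Autonomous unpublished manuscript*

A Leader repeatedly acts on the right-hand side of a linear program solved by a Follower, whose $n$ cost coefficients she does not know. When their objectives differ, the known bound on the number of periods she needs to settle on an optimal action may be exponential or infinite. We ask whether long learning times are typical or exceptional. We assume exact feedback, a compact action set, nonempty bounded lower-level regions, and ties broken in the Leader's favor. We introduce *Pricing policies*, which need to observe only the two objective values. For Lebesgue-almost every constraint matrix, right-hand side and vector of Leader's profit coefficients, they implement a certified optimal action from period $n^2+n+1$ on. If the action set is convex, the constraint matrix may be arbitrary. If the costs of the activities used are also observed, nondegeneracy alone gives a quadratic bound. In general the quadratic order cannot be improved: on an open set of instances, every deterministic policy needs about $n^2/2$ periods in the worst case. On another open set, the Greedy and Best-Case policies of earlier work need $2^{n-1}$ periods. Finally, we give exceptional instances on which every deterministic policy is slow. All bounds count periods, not computation.

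## 1. Introduction

**Motivation.** Consider a firm (the Leader) that sets capacities and delivery requirements for a supplier (the Follower). The supplier then plans production at minimum cost. The firm knows the supplier's technology but not his costs, and it learns about them only by trying contracts and observing the outcomes. Since each trial takes a period, the firm wants to know how many trials it needs.

Borrero et al. (2022) formalize this problem as a *sequential bilevel linear problem with incomplete information* (SBPI). They evaluate a policy by its *time stability*, the first period from which it always implements a full-information optimal action. Under their strongest update mechanism, their Greedy and Best-Case policies have time stability at most the number of distinct feasible regions that the Leader can impose. This number can be exponential for binary actions and infinite for continuous ones. The authors leave open whether the bound is tight and whether their policies are the best possible.

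The max-min case is better understood. There, time stability is linear in the number of activities when the Leader observes the costs of the activities used (Borrero et al. 2016, 2019), although greedy policies can be exponentially slow when she observes only total costs (Yang et al. 2021). The linear bound rests on the fact that, for their robust policies, one correct prediction proves optimality. With different objectives, the Leader must also rule out that some untried action triggers a response she has never seen.

Other models suggest that this difficulty is unavoidable. Learning an optimal commitment in a bimatrix game takes exponentially many queries in the worst case (Peng et al. 2019; see also Letchford et al. 2009, Bacchiocchi et al. 2024). Zhao et al. (2023) prove an exponential lower bound for linear cooperative Stackelberg games.

Inverse optimization offers positive results of a different kind. Jabbari et al. (2016) bound the number of mistakes made in predicting the solutions of linear programs with an unknown objective. Such a bound does not say which action would expose a remaining mistake. Gupta and Zhang (2022) develop an adaptive sampling strategy for estimating a cost vector. Bennouna et al. (2025) characterize the linear measurements of a cost vector that suffice to solve a single linear program. In SBPI, however, it is the Follower's response that determines which measurement is taken.

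**Research goal.** We ask how long learning takes on a *typical* bilevel linear program. We keep the Leader's action set, her prior information and the Follower's true costs arbitrary, and we discard only a set of measure zero of the publicly known coefficients. The question is in the spirit of smoothed analysis (Spielman and Teng 2004), with periods in place of pivots. We are not aware of an earlier treatment of it.

**Contribution.** Let the Follower have $n$ activities, $q\le n$ of which have unknown costs. All results are for the exact-feedback model of Section 2.

First, we show that discarding a null set does not help the Greedy and Best-Case policies. They attain their exponential bound on an open set of instances with $q=1$; see Proposition 1.

Second, we propose Pricing policies. Like column generation (Dantzig and Wolfe 1960), they solve a restricted version of the Follower's problem and examine its reduced costs. They then implement the action that makes a doubtful reduced cost smallest. For a nondegenerate Follower and Value-Perfect feedback, their time stability is at most $q(q+1)/2+1$; see Theorem 1.

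Third, and this is our main result, Pricing policies have time stability at most $(n+1)q+1$ on almost every instance, even under Standard feedback; see Theorem 2. The bound does not depend on the number of actions or constraints, or on any separation between cost values. The key step shows that, for a generic constraint matrix, a linear dependence among the Follower's responses forces their dual solutions to depend on the unknown costs in the same way.

Fourth, we prove a quadratic lower bound on an open set of instances (Theorem 3), and we show that the genericity assumptions cannot simply be dropped (Proposition 2). Table 1 summarizes the results.

| Instances | Standard or Response-Perfect | Value-Perfect |
|---|---|---|
| All | no bound in terms of $n$ | no bound in terms of $n$ |
| Any $F$, almost every $(f,d)$ | can be exponential | $\Theta(n^2)$ |
| Almost every $(F,f,d)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
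| Convex action set, any $F$, almost every $(f,d)$ | $O(n^2)$ | $O(n^2)$ |

**Table 1** Worst-case time stability of the best policy under each type of feedback. Here $F$ and $f$ are the Follower's constraint matrix and right-hand side, and $d$ is the Leader's profit per unit of each activity.

**Structure of the paper.** Section 2 gives the model and the genericity conditions. Sections 3 and 4 treat Greedy and Best-Case policies and Pricing policies, respectively. Section 5 contains the lower bounds, and Section 6 concludes. The proofs are collected in Appendix A.

## 2. Problem Formulation

**Overview.** We use the model of Borrero et al. (2022), with periods $t=1,2,\dots$ In period $t$ the Leader selects an action $x^t$ from a nonempty compact set $X$ in a Euclidean space. The Follower then selects $y^t\in Y(x^t)$, where
$$Y(x):=\{y\in\mathbb R^n_+:\ Fy+Lx\le f\},\qquad F\in\mathbb R^{m\times n}.$$
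He pays $c^\top y^t$, and she earns $b^\top x^t+d^\top y^t$. We consider only data for which $Y(x)$ is nonempty and bounded for all $x\in X$.

**The Follower's response.** We order $\mathbb R^2$ lexicographically, writing $\preceq$ and $\prec$. A *response* to $x$ under a cost vector $\hat c$ is a minimizer over $Y(x)$ of
$$\phi(y;\hat c):=(\hat c^\top y,\ -d^\top y).$$
Thus the Follower minimizes cost and breaks ties in the Leader's favor. All responses give the same cost $z(x;\hat c)$ and the same profit $\tilde w(x;\hat c)$. In each period, $y^t$ is a response under the true vector $c$.

**Information setting.** The Leader knows all data except $c$, which she knows to lie in a set $\mathcal U^1\subseteq\mathbb R^n$. We place no restriction on this set. Let $Q$ be the set of activities whose cost is not constant on $\mathcal U^1$, and let $q:=|Q|$. The time stability of a policy $\pi$ is
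$$\tau^\pi(c):=\inf\Big\{t:\ \tilde w(x^s;c)=\max_{x\in X}\tilde w(x;c)\ \text{ for all } s\ge t\Big\}.$$

**Feedback.** *Standard* feedback consists of the exact values $z(x^t;c)$ and $\tilde w(x^t;c)$. *Response-Perfect* feedback adds $y^t$. *Value-Perfect* feedback adds instead the pairs $(a,c_a)$ with $y^t_a>0$.

We use the *full update*, in which $\mathcal U^{t+1}$ consists of the vectors of $\mathcal U^t$ that reproduce both observed values. Under Value-Perfect feedback they must also reproduce the observed coefficients.

### 2.1. Bases and Prices

Write $Y(x)=\{y: My\ge g(x)\}$, where
$$M:=\begin{bmatrix}-F\\ I\end{bmatrix},\qquad g(x):=\begin{bmatrix}Lx-f\\ 0\end{bmatrix}.$$
Row $m+a$ is the constraint $y_a\ge0$. A *basis* is a set $B$ of $n$ rows such that $M_B$ is nonsingular. Its *basic solution* is $y_B(x):=M_B^{-1}g_B(x)$.

For $u\in\mathbb R^n$, let $p^B(u)\in\mathbb R^{m+n}$ be the unique vector supported on $B$ with $M^\top p^B(u)=u$. The map $p^B$ is linear. The *price* of row $i$ is the pair
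$$\rho_i^B(\hat c):=\big(p^B_i(\hat c),\ -p^B_i(d)\big).$$
For every $y$,
$$\phi(y;\hat c)-\phi(y_B(x);\hat c)=\sum_{i\in B}\big(M_iy-g_i(x)\big)\,\rho^B_i(\hat c).\tag{1}$$
This identity gives the usual optimality test:

- **(O1)** If $y_B(x)\in Y(x)$ and $\rho^B_i(\hat c)\succeq0$ for all $i$, then $y_B(x)$ is a response under $\hat c$.
- **(O2)** If $y_B(x)$ is a response under $\hat c$ and only the rows of $B$ bind at it, then $\rho_i^B(\hat c)\succeq0$ for all $i$.

For (O2), make one row of $B$ slightly slack while keeping the others binding.

### 2.2. Generic Instances

Fix a countable dense subset $D$ of $X$, closed under midpoints if $X$ is convex. If $X$ is finite, then $D=X$. Our policies experiment only with actions in $D$. We use the following conditions.

- **(A1)** *Nondegeneracy.* For $x\in D$, at most $n$ rows bind at any point of $Y(x)$.
- **(A2)** For $x\in D$, distinct vertices of $Y(x)$ have distinct values of $d^\top y$.
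- **(A3)** For all $k$, all $x_1,\dots,x_k\in D$ and all bases $B_1,\dots,B_k$, every minor of $[\,y_{B_1}(x_1)\ \cdots\ y_{B_k}(x_k)\,]$ that equals zero vanishes identically as a rational function of the entries of $F$.
- **(A4)** The set $X$ is convex, and:
  - (a) if $x$ lies on a segment between two points of $D$, then at most $n+1$ rows bind at any point of $Y(x)$;
  - (b) if $x\in D$ and $V$ is a subspace spanned by unit vectors and basic solutions $y_B(x')$ with $x'\in D$, then distinct vertices of $Y(x)\cap V$ have distinct values of $d^\top y$.

**Lemma 1.** *Fix $X$ and $L$. Conditions (A1)–(A3) hold for almost every $(F,f,d)$. For every $F$, condition (A1) holds for almost every $f$. If $X$ is convex, then for every $F$, conditions (A1), (A2) and (A4) hold for almost every $(f,d)$.*

Under (A2), the response to an action in $D$ is a single vertex, and the Leader can identify it from her profit. This fact alone does not make learning fast; see Proposition 2(ii).

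## 3. Greedy and Best-Case Policies

A Greedy and Best-Case policy implements the first component of a pair $(x,\hat c)\in X\times\mathcal U^t$ that maximizes $\tilde w(x;\hat c)$. Once an observed profit reaches this maximum, it repeats the corresponding action. The next example shows that the most promising action can be the least informative one.

**Example 1.** Let $X=\{0,1\}^k$ and $\nu(x):=\sum_{a=1}^k2^{a-1}x_a$. The Follower has activities $0,1,\dots,k$ and constraints
$$y_0\le1,\qquad y_a\le3,\qquad y_0+y_a\ge3x_a-1\qquad(a=1,\dots,k).$$
The costs $c_a=2^{a-1}$, $a\ge1$, are known. The remaining cost is known to lie in $[-1,2^k]$, and its true value is $c_0=2^k-3/2$. The Leader earns $2^ky_0-\nu(x)$.

A unit of activity $0$ saves the Follower $\nu(x)$ on the other activities. He therefore sets $y_0=1$ if $c_0\le\nu(x)$, and $y_0=0$ otherwise. Hoping for a small $c_0$, the Leader tries $\nu=0,1,2,\dots$ in turn, and she succeeds only with the last action. ■

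**Proposition 1.** *For every $k\ge1$ and all $(F,f,d)$ in a neighborhood of the data of Example 1, every Greedy and Best-Case policy with the full update has time stability $|X|=2^{n-1}$, under each of the three types of feedback.*

Hence the bound in Theorem 2 of Borrero et al. (2022) is attained on an open set. Under Value-Perfect feedback, the policies of the next section have time stability at most $2$ on these instances.

## 4. Pricing Policies

### 4.1. Definitions

In this section we assume (A1). We also assume that either feedback is Value-Perfect, or feedback is Standard and (A2) holds. Results for Standard feedback apply to the other two types as well, because additional observations can be ignored.

The Leader maintains a subspace $V^t$ on which she knows the function $y\mapsto c^\top y$. With $e_a$ denoting a unit vector, let $V^1:=\operatorname{span}\{e_a:a\notin Q\}$ and
$$V^{t+1}:=\begin{cases}V^t+\operatorname{span}\{y^t\}&\text{under Standard feedback,}\\ V^t+\operatorname{span}\{e_a:y^t_a>0\}&\text{under Value-Perfect feedback.}\end{cases}$$
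As long as her actions lie in $D$, she can compute $V^t$, and
$$\hat c-c\in(V^t)^\perp\qquad\text{for all }\hat c\in\mathcal U^t.\tag{2}$$
Under Standard feedback this holds because, by (A2), a cost vector that reproduces the observed profit has the same response as $c$.

The *forecast* for $x\in D$ in period $t$ is a vertex of $Y(x)$ that lies in $V^t$ and minimizes $\phi(\cdot\,;c)$ over $Y(x)\cap V^t$. A forecast need not exist. Under (A2) there is at most one, and otherwise we break ties by a fixed order of the bases. We denote the basis of the forecast by $B^t(x)$. By (2), the Leader can determine all forecasts.

**Definition 1.** A policy belongs to the class $\Gamma$ of *Pricing policies* if, in each period $t$, it applies the first applicable rule below.

1. If some $x\in D$ has no forecast, implement such an $x$.
2. If there are $c^t\in\mathcal U^t$ and a row $i_t$ with
$$\min_{x\in D}\ \rho_{i_t}^{B^t(x)}(c^t)\prec0,\tag{3}$$
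choose any such pair and implement a minimizer $x^t$ in (3). Write $B_t:=B^t(x^t)$.
3. Choose any $\hat c\in\mathcal U^t$, and implement a maximizer of $\tilde w(\cdot\,;\hat c)$ over $X$ in this and all later periods.

The minimum in (3) is attained because there are finitely many bases. In Example 1, every initial forecast has $y_0=0$, and the price of the row $y_0\ge0$ has first component $\hat c_0-\nu(x)$. Rule 2 therefore starts with the *largest* value of $\nu$.

A period governed by Rule 1 or 2 is *productive* if $y^t\notin V^t$, and *idle* otherwise. A *phase* is a maximal sequence of such periods with the same subspace $V^t$. Productive periods are counted by a dimension argument, as in Borrero et al. (2019). The difficulty is to count the idle ones.

**Lemma 2.** *Under the assumptions of this section, every $\gamma\in\Gamma$ has the following properties.*

*(i) Periods governed by Rule 1 are productive, and at most $q$ periods are productive.*

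*(ii) If $t$ is idle, then $\rho_i^{B_t}(\hat c)\succeq0$ for all $i$ and all $\hat c\in\mathcal U^{t+1}$. Moreover, $p^{B_t}_{i_t}$ is not identically zero on $(V^t)^\perp$.*

*(iii) Let $s$ be idle, and let $t>s$ be governed by Rule 2. If $B^s(x^t)=B_t$, and $p^{B_s}=p^{B_t}$ on $(V^s)^\perp$, then $i_s\ne i_t$.*

*(iv) If Rule 3 is reached in period $t$, then $\tilde w(x;\hat c)=\tilde w(x;c)$ for all $x\in X$ and $\hat c\in\mathcal U^t$, and $\tau^\gamma(c)\le t$.*

By part (iv), reaching Rule 3 is a real-time certificate of optimality. At that point the Leader knows the profit of every action. By part (iii), one idle period settles a row for all forecasts whose prices depend on the unknown costs in the same way.

### 4.2. Convergence under Value-Perfect Feedback

Under Value-Perfect feedback, all forecasts in a phase depend on the unknown costs in the same way. Each unobserved activity therefore needs at most one test per phase.

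**Theorem 1.** *Assume (A1) and Value-Perfect feedback. Then $\tau^\gamma(c)\le q(q+1)/2+1$ for every $\gamma\in\Gamma$ and $c\in\mathcal U^1$. In particular, for every $X$, $L$ and $F$, this holds for almost every $f$.*

### 4.3. Convergence under Standard Feedback

Now $V^t$ need not be a coordinate subspace. In principle, exponentially many forecasts could lie in $V^t$, each depending on the unknown costs in its own way. The next lemma shows that this does not happen for a generic constraint matrix.

**Lemma 3.** *Assume (A3). Let $y=y_B(x)$ and $y^{(j)}=y_{C_j}(x_j)$, $j=1,\dots,k$, be basic solutions with $x,x_1,\dots,x_k\in D$. Put $W_0:=V^1$ and $W_j:=W_{j-1}+\operatorname{span}\{y^{(j)}\}$. If $y^{(j)}\notin W_{j-1}$ for all $j$, and $y\in W_k\setminus W_{k-1}$, then $p^B=p^{C_k}$ on $W_k^\perp$.*

The proof differentiates a linear dependence with respect to $F$. This device is familiar from the study of matrix families of bounded rank; compare Flanders (1962).

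For a convex action set, a connectedness argument takes the place of the genericity of $F$.

**Lemma 4.** *Assume (A1), (A2) and (A4). If every $x\in D$ has a forecast in period $t$, then the restriction of $p^{B^t(x)}$ to $(V^t)^\perp$ is the same for all $x\in D$.*

We can now state the main result.

**Theorem 2.** *Assume Standard feedback, (A1), (A2), and at least one of (A3) and (A4). Then every $\gamma\in\Gamma$ reaches Rule 3 by period $(n+1)q+1$, so that*
$$\tau^\gamma(c)\le(n+1)q+1\le n^2+n+1.$$
*In particular, for fixed $X$ and $L$, the bound holds simultaneously for all $b$, all $\mathcal U^1$ and all $c\in\mathcal U^1$:*

*(i) for almost every $(F,f,d)$; and*

*(ii) if $X$ is convex, for every $F$ and almost every $(f,d)$.*

**Remark 1.** For finite $X$, a short random perturbation suffices in (i). Conditions (A1)–(A3) hold if none of the following polynomials in $(F,f,d)$ vanishes:

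- the determinants of $n+1$ rows of $[\,M\ \ g(x)\,]$;
- the numerators of $d^\top(y_B(x)-y_{B'}(x))$ for $B\ne B'$;
- the numerators of those minors in (A3) that are not identically zero.

These are $(2^{m+n}|X|)^{O(n)}$ nonzero polynomials of degree $O(n^2)$. A nonzero polynomial of degree $\Delta$ vanishes with probability at most $\Delta/K$ when its variables are independent and uniform on sets of size $K$ (Schwartz 1980). Hence $O(n(m+n+\log|X|)+\log(1/\delta))$ random bits per coefficient give (A1)–(A3) with probability at least $1-\delta$. ■

## 5. Lower Bounds

### 5.1. Tightness of the Quadratic Bound

A Pricing policy may test an activity again after each discovery. The next example shows that such repetition can be necessary.

**Example 2.** Let $X$ be the set of $q\times q$ permutation matrices. We identify $x$ with the permutation $\sigma$ for which $x_{i,\sigma(i)}=1$. The Follower has activities $0,1,\dots,q$, each bounded above by $q+1$, and constraints
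$$y_0+8^iy_a\ge(q+2-i)\,x_{ia}-1\qquad(i,a=1,\dots,q).$$
The Leader earns $-y_0$. She knows that $c_0=1$ and that the other costs lie in $[4,4^q]$.

Suppose that $c_{\sigma^*(i)}=4^i$ for a hidden permutation $\sigma^*$. We show in Appendix A that the response to $\sigma$ reveals only the longest common prefix of $\sigma$ and $\sigma^*$. The Leader thus faces a prefix-guessing game, of a kind familiar from query complexity (see, e.g., Afshani et al. 2019). ■

**Theorem 3.** *Let $q\ge2$ and $n=q+1$. For all $(F,f,d)$ in a neighborhood of the data of Example 2, condition (A1) holds, and every deterministic policy $\pi$ satisfies*
$$\tau^\pi(c)\ge q(q-1)/2+1$$
*for some $c\in\mathcal U^1$. This remains true if Value-Perfect and Response-Perfect feedback are both available. Every randomized policy has expected time stability at least $q(q-1)/4+1$ for some $c\in\mathcal U^1$.*

Thus, for deterministic policies, the leading term in Theorem 1 is exact, and the bound $n^2+n+1$ in Theorem 2(i) is optimal up to a factor $2+o(1)$.

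### 5.2. Exceptional Instances

In the following constructions, all actions but one produce uninformative feedback. Zhao et al. (2023) use this mechanism in a different model.

**Proposition 2.** *(i) For every $N$, there is a degenerate instance with $n=3$ and $q=2$ on which every deterministic policy has worst-case time stability at least $N$, even with both Value-Perfect and Response-Perfect feedback.*

*(ii) For every even $k\ge2$, there is an instance with $n=2k+1$, $m=5k+1$ and $X\subseteq\{0,1\}^k$ that satisfies (A1), and on which every deterministic policy has worst-case time stability at least $\binom{k}{k/2}$ under Response-Perfect feedback. This remains true after any sufficiently small perturbation of $f$, $d$ and the nonzero entries of $F$.*

Part (i) shows that nondegeneracy cannot be omitted from Theorem 1. Part (ii) shows that convexity cannot be omitted from Theorem 2(ii). It also shows that Theorem 2(i) fails if the zero entries of $F$ are held fixed.

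## 6. Concluding Remarks

With exact feedback, the instances of SBPI that require more than $n^2+n+1$ periods form a null set in the coefficients $(F,f,d)$. Outside this set, two observed numbers per period suffice to learn the profit of every action within that many periods. Greedy and Best-Case policies can nevertheless be exponentially slow there, because they select experiments by potential profit. Selecting them by the Follower's reduced costs achieves the optimal order.

These results have limits. Shortest path interdiction is degenerate and is not covered by our upper bounds. Small perturbations may produce small signals, so the results do not extend automatically to noisy feedback. We also make no claim about running time, since the full-information problem is already NP-hard (Hansen et al. 1992), and we report no computational experiments.

Two quantitative questions remain open. One is the best leading constant under Standard feedback, which lies between $1/2$ and $1$. The other is whether convex action sets permit a subquadratic bound.

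## References

Afshani, P., Agrawal, M., Doerr, B., Doerr, C., Larsen, K. G. and Mehlhorn, K. (2019), 'The query complexity of a permutation-based variant of Mastermind', *Discrete Applied Mathematics* **260**, 28–50.

Bacchiocchi, F., Bollini, M., Castiglioni, M., Marchesi, A. and Gatti, N. (2024), 'The sample complexity of Stackelberg games', arXiv:2405.06977.

Bennouna, O., Bennouna, A., Amin, S. and Ozdaglar, A. (2025), 'What data enables optimal decisions? An exact characterization for linear optimization', arXiv:2505.21692.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2019), 'Sequential interdiction with incomplete information and learning', *Operations Research* **67**(1), 72–89.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2022), 'Learning in sequential bilevel linear programming', *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2021.0063.

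Dantzig, G. B. and Wolfe, P. (1960), 'Decomposition principle for linear programs', *Operations Research* **8**(1), 101–111.

Flanders, H. (1962), 'On spaces of linear transformations with bounded rank', *Journal of the London Mathematical Society* **37**, 10–16.

Gupta, R. and Zhang, Q. (2022), 'Decomposition and adaptive sampling for data-driven inverse linear optimization', *INFORMS Journal on Computing*, doi:10.1287/ijoc.2022.1162.

Hansen, P., Jaumard, B. and Savard, G. (1992), 'New branch-and-bound rules for linear bilevel programming', *SIAM Journal on Scientific and Statistical Computing* **13**(5), 1194–1217.

Jabbari, S., Rogers, R., Roth, A. and Wu, Z. S. (2016), Learning from rational behavior: Predicting solutions to unknown linear programs, *in* 'Advances in Neural Information Processing Systems 29', arXiv:1506.02162.

Letchford, J., Conitzer, V. and Munagala, K. (2009), Learning and approximating the optimal strategy to commit to, *in* 'Algorithmic Game Theory', Springer, pp. 250–262.

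Peng, B., Shen, W., Tang, P. and Zuo, S. (2019), Learning optimal strategies to commit to, *in* 'Proceedings of the AAAI Conference on Artificial Intelligence', Vol. 33, pp. 2149–2156.

Schwartz, J. T. (1980), 'Fast probabilistic algorithms for verification of polynomial identities', *Journal of the ACM* **27**(4), 701–717.

Spielman, D. A. and Teng, S.-H. (2004), 'Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time', *Journal of the ACM* **51**(3), 385–463.

Yang, J., Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2021), 'Sequential shortest path interdiction with incomplete information and limited feedback', *Decision Analysis* **18**(3), 218–244.

Zhao, G., Zhu, B., Jiao, J. and Jordan, M. I. (2023), 'Online learning in Stackelberg games with an omniscient follower', arXiv:2301.11518.

## Appendix A: Proofs of the Formal Results

The proofs of the lower bounds use the following *stability property*. Suppose that the Follower's cost has a unique minimizer over $Y(x)$, and that exactly the rows of a basis $B$ bind there. Then $p^B_i(c)>0$ for all $i\in B$, and all other rows are slack. These strict inequalities persist under small changes of $(F,f,c)$. Hence the response keeps the same basis and the same zero coordinates. For finite $X$, condition (A1) also persists under small changes of $(F,f)$, by compactness.

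**Proof of Lemma 1.** Fix $F$, an action $x\in D$, and a set $R$ of $n+1$ rows. Choose $\mu\ne0$ with $\mu^\top M_R=0$. The last $n$ rows of $M$ are independent, so $\mu$ is nonzero on one of the first $m$ rows. If all rows of $R$ bind at some point, then $\mu^\top g_R(x)=0$, which is a nontrivial affine equation in $f$. Hence (A1) fails only on countably many hyperplanes of vectors $f$.

For (A4)(a), fix $x,x'\in D$ and a set $R$ of $n+2$ rows. Choose $\mu\ne0$ that annihilates both $M_R$ and $g_R(x')-g_R(x)$, neither of which depends on $f$. If the rows of $R$ bind at a point for some action between $x$ and $x'$, then again $\mu^\top g_R(x)=0$.

For fixed $(F,f)$, conditions (A2) and (A4)(b) concern countably many pairs of distinct points. Each pair excludes one hyperplane of vectors $d$.

For fixed $f$, condition (A3) concerns countably many rational functions of $F$. Each one that is not identically zero vanishes only on a null set.

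All exceptional sets are countable unions of semialgebraic sets, and so are measurable. Fubini's theorem completes the proof. ■

**Proof of Proposition 1.** In Example 1, each $Y(x)$ is a combinatorial cube and (A1) holds. Let $B^0(x)$ and $B^1(x)$ be the bases of the two vertices at which every $y_a$, $a\ge1$, is as small as possible, and $y_0=0$ or $y_0=1$, respectively. These bases share $k$ rows. In both, the multipliers of the shared rows are the positive numbers $c_a$, whatever the value of $\hat c_0$.

After a small perturbation, both bases remain feasible and nondegenerate, and the shared multipliers remain positive for all $\hat c_0\in[-1,2^k]$. The sign of the remaining multiplier is determined by which of the two vertices is cheaper. Their cost difference is affine and strictly monotone in $\hat c_0$, and it vanishes at some $\theta(x)$ with $|\theta(x)-\nu(x)|<1/4$. So the response has basis $B^1(x)$ if $\hat c_0\le\theta(x)$, and basis $B^0(x)$ otherwise. The corresponding profits are within $1/4$ of $2^k-\nu(x)$ and $-\nu(x)$. In the second case $y_0=0$, so every type of feedback reveals exactly that $c_0>\theta(x)$.

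Suppose that the first $t-1<2^k$ actions had $\nu=0,\dots,t-2$. Each had $\theta(x)<2^k-3/2=c_0$, and so has a known profit of at most $1/4$. Every untried action still has a best-case profit within $1/4$ of $2^k-\nu(x)\ge1$. The policy therefore has not stopped, and it selects $\nu=t-1$. The only optimal action has $\nu=2^k-1$. It is first implemented in period $2^k$, where it attains the best-case profit, and it is repeated thereafter. ■

**Proof of Lemma 2.** (i) Under (A2), the response is a vertex. If it lies in $V^t$, then it is a forecast. Under Value-Perfect feedback, $Y(x)\cap V^t$ is a face of $Y(x)$, so a forecast exists whenever this set is nonempty. In both cases, an action without a forecast yields $y^t\notin V^t$. Each productive period increases $\dim V^t$, which starts at $n-q$.

(ii) By (i), period $t$ is governed by Rule 2. Let $\hat y$ be the forecast for $x^t$. Since $y^t\in V^t$ is a response, $\phi(\hat y;c)=\phi(y^t;c)$. Let $\hat c\in\mathcal U^{t+1}$. By (2), $\phi(\hat y;\hat c)=\phi(\hat y;c)$. By the full update, the minimum of $\phi(\cdot\,;\hat c)$ over $Y(x^t)$ equals $\phi(y^t;c)$. Hence $\hat y$ is a response under $\hat c$, and (A1) and (O2) give the first assertion.

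In particular, $\rho^{B_t}_{i_t}(c)\succeq0\succ\rho^{B_t}_{i_t}(c^t)$. These two pairs have the same second component, so $p^{B_t}_{i_t}(c^t-c)\ne0$. By (2), $c^t-c\in(V^t)^\perp$.

(iii) Suppose that $i_s=i_t=i$. Since $c^s,c^t\in\mathcal U^s$, we have $c^t-c^s\in(V^s)^\perp$. The maps $p^{B_s}$ and $p^{B_t}$ agree on this vector, so
$$\rho_i^{B_t}(c^t)-\rho_i^{B_s}(c^t)=\rho_i^{B_t}(c^s)-\rho_i^{B_s}(c^s)\succeq0.$$
The inequality holds because $x^s$ was a minimizer in (3) and $B_t=B^s(x^t)$. Since $c^t\in\mathcal U^{s+1}$, part (ii) gives $\rho_i^{B_s}(c^t)\succeq0$. Therefore $\rho^{B_t}_i(c^t)\succeq0$, which contradicts (3) in period $t$.

(iv) Since Rules 1 and 2 do not apply, all prices of all bases $B^t(x)$, $x\in D$, are nonnegative throughout $\mathcal U^t$. For each of these finitely many bases, the set $X_B:=\{x\in X:y_B(x)\in Y(x)\}$ is compact. These sets cover $D$, and hence they cover $X$.

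By (O1), for $x\in X_B$ the point $y_B(x)$ is a response under every $\hat c\in\mathcal U^t$. Thus $\tilde w(x;\hat c)=b^\top x+d^\top y_B(x)$ on $X_B$, independently of $\hat c$. It follows that the maximum in Rule 3 is attained, and that every maximizer is optimal under $c$. ■

**Proof of Theorem 1.** Consider a phase, and write $V^t=\{y:y_a=0\text{ for all }a\in J\}$. If Rule 1 applies, then the phase consists of one productive period, and $|J|\ge1$.

Otherwise, every forecast basis $B$ contains the rows $m+a$, $a\in J$, by (A1). A vector $u\in(V^t)^\perp$ is supported on $J$, so
$$p^B(u)=(0,u)\qquad\text{for every forecast basis }B.\tag{4}$$

Consider a row $i$ that is not of the form $m+a$ with $a\in J$. If $i\notin B$, its price is zero. If $i\in B$, move from the forecast so that row $i$ becomes slightly slack and the other rows of $B$ remain binding. The new point lies in $Y(x)\cap V^t$, so (1) gives $\rho_i^B(c)\succeq0$. By (2) and (4), this price is the same for all $\hat c\in\mathcal U^t$. Hence Rule 2 selects only rows $m+a$ with $a\in J$.

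All periods of the phase, except possibly the last, are idle. By (4) and Lemma 2(iii), the selected rows are distinct. So the phase has at most $|J|$ periods. The value of $|J|$ starts at $q$ and strictly decreases from one phase to the next. Rule 3 is therefore reached after at most $q(q+1)/2$ periods. Lemma 2(iv) and Lemma 1 complete the proof. ■

**Proof of Lemma 3.** Let a bar denote restriction to the coordinates in $Q$. By hypothesis, $\bar y^{(1)},\dots,\bar y^{(k)}$ are linearly independent, and
$$\bar y=\sum_{j=1}^k\alpha_j\bar y^{(j)}\qquad\text{with }\alpha_k\ne0.\tag{5}$$
Let $u\in W_k^\perp$. Then $u$ is supported on $Q$ and is orthogonal to every $y^{(j)}$.

Fix a row $i\le m$ and a vector $v\in\mathbb R^n$. Perturb $F$ by replacing $M_i$ with $M_i+\varepsilon v^\top$. For small $\varepsilon$, all the bases remain bases, and their basic solutions $y(\varepsilon)$ and $y^{(j)}(\varepsilon)$ are differentiable. The vectors $\bar y^{(j)}(\varepsilon)$ remain independent. By (A3), all minors of order $k+1$ formed from them and $\bar y(\varepsilon)$ remain zero. Consequently,
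$$\bar y(\varepsilon)=\sum_{j=1}^k\alpha_j(\varepsilon)\,\bar y^{(j)}(\varepsilon),$$
where the coefficients are differentiable by Cramer's rule. Differentiate at $\varepsilon=0$ and take the inner product with $\bar u$. The terms containing derivatives of the $\alpha_j$ vanish, so
$$u^\top\dot y=\sum_{j=1}^k\alpha_j\,u^\top\dot y^{(j)}.\tag{6}$$

Differentiating the equations that define $y(\varepsilon)$ gives $M_l\dot y=0$ for $l\in B\setminus\{i\}$, and $M_i\dot y=-v^\top y$ if $i\in B$. Since $p^B(u)$ is supported on $B$,
$$u^\top\dot y=p^B(u)^\top M\dot y=-p_i^B(u)\,v^\top y.$$
In the same way, $u^\top\dot y^{(j)}=-p^{C_j}_i(u)\,v^\top y^{(j)}$. Substitute these expressions into (6). As $v$ is arbitrary,
$$p^B_i(u)\,y=\sum_{j=1}^k\alpha_j\,p_i^{C_j}(u)\,y^{(j)}.$$
Restricting to $Q$ and using (5), we obtain
$$\sum_{j=1}^k\alpha_j\big(p^B_i(u)-p_i^{C_j}(u)\big)\,\bar y^{(j)}=0.$$
By independence and $\alpha_k\ne0$, it follows that $p^B_i(u)=p_i^{C_k}(u)$. This holds for every $i\le m$. Finally, the equation $M^\top p=u$ determines the last $n$ coordinates of $p$ from the first $m$. Hence $p^B(u)=p^{C_k}(u)$. ■

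**Proof of Lemma 4.** Write $V=V^t$. Let $S$ be the segment between distinct points $x,x'\in D$. Since $D$ is closed under midpoints, $D\cap S$ is dense in $S$. For a basis $B$, put $S_B:=\{\xi\in D\cap S:B^t(\xi)=B\}$, and call $B$ *recurrent* if $S_B$ is infinite. The closures $\operatorname{cl}S_B$ of the recurrent bases cover $S$.

Let $B$ be recurrent. The affine map $y_B$ sends two distinct points of $S$ into $V$, so it sends all of $S$ into $V$. For $\xi\in S_B$, condition (A4)(b) implies that $y_B(\xi)$ is the unique minimizer of $\phi(\cdot\,;c)$ over $Y(\xi)\cap V$. By (A1), only the rows of $B$ bind there. Therefore
$$\phi(r;c)\succ0\qquad\text{for every }r\in V\setminus\{0\}\text{ with }M_Br\ge0.$$
This condition does not involve $\xi$, and feasibility is preserved under limits. Hence $y_B(\xi)$ is the unique minimizer over $Y(\xi)\cap V$ for every $\xi\in\operatorname{cl}S_B$. If such a point $\xi$ belongs to $D$, then $B^t(\xi)=B$ by (A1). In particular, $B^t(x)$ and $B^t(x')$ are recurrent.

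The segment $S$ is connected and is covered by finitely many closed sets $\operatorname{cl}S_B$. It therefore suffices to compare distinct recurrent bases $B$ and $B'$ whose closed sets meet at some point $\xi$. By uniqueness, $y_B(\xi)=y_{B'}(\xi)$. All rows of $B\cup B'$ bind at this point, so (A4)(a) gives $|B\cap B'|=n-1$.

Take $\xi'\in S_B$, and put $r:=y_B(\xi')-y_{B'}(\xi')$. This vector lies in $V$, is nonzero by (A1), and spans the kernel of $M_{B\cap B'}$. Every $u\in V^\perp$ is orthogonal to $r$, and so is a linear combination of the rows in $B\cap B'$. Thus $p^B(u)=p^{B'}(u)$. ■

**Proof of Theorem 2.** By Lemma 1 and parts (i) and (iv) of Lemma 2, it suffices to show that at most $nq$ periods are idle. By Lemma 2(ii), $V^t\ne\mathbb R^n$ in every idle period.

*Suppose that (A3) holds.* Let $y^{(1)},y^{(2)},\dots$ be the responses in the productive periods, and let $C_1,C_2,\dots$ be their bases. Define $W_j$ as in Lemma 3, so that $W_0\subset W_1\subset\cdots$ are the successive values of $V^t$. Let $C_0:=\{m+1,\dots,m+n\}$.

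The *index* of an idle period $t$ is the least $j$ such that the forecast for $x^t$ lies in $W_j$. Then $W_j\subseteq V^t\ne\mathbb R^n$, so $0\le j\le q-1$. We claim that
$$p^{B_t}=p^{C_j}\quad\text{on }W_j^\perp.\tag{7}$$
For $j\ge1$, this is Lemma 3. For $j=0$, the forecast vanishes on $Q$, so $B_t$ contains the rows $m+a$, $a\in Q$. Both maps then send $u\in W_0^\perp$ to $(0,u)$.

Since $(V^t)^\perp\subseteq W_j^\perp$, equation (7) and Lemma 2(ii) show that $p_{i_t}^{C_j}$ is not identically zero. Hence $i_t\in C_j$.

Now let $s<t$ be idle periods with the same index $j$. The forecast for $x^t$ in period $t$ lies in $W_j\subseteq V^s\subseteq V^t$. It therefore also minimizes $\phi(\cdot\,;c)$ over $Y(x^t)\cap V^s$, and (A2) gives $B^s(x^t)=B_t$. By (7), $p^{B_s}=p^{B_t}$ on $(V^s)^\perp$. Lemma 2(iii) yields $i_s\ne i_t$. Each of the $q$ possible indices thus accounts for at most $|C_j|=n$ idle periods.

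*Suppose that (A4) holds.* Consider a phase that contains an idle period, and fix one of its forecast bases $B$. By Lemma 4 and Lemma 2(ii), every idle period of the phase selects a row of $B$. By Lemma 4 and Lemma 2(iii), these rows are distinct. At most $q$ phases have $V^t\ne\mathbb R^n$, so at most $nq$ periods are idle. ■

**Proof of Theorem 3.** Under action $\sigma$, the rows with $x_{ia}=0$ never bind. The feasible region is given by $0\le y_0\le q+1$ and
$$8^{-i}\max\{0,\ q+1-i-y_0\}\le y_{\sigma(i)}\le q+1\qquad(i=1,\dots,q).$$
Two rows involving $y_{\sigma(i)}$ can bind only if $y_0=q+1-i$. These $q$ values differ from one another and from the bounds on $y_0$. So at most $q+1$ rows bind at any point, and (A1) holds.

Let $c_{\sigma^*(i)}=4^i$, and let $\ell$ be the length of the longest common prefix of $\sigma$ and $\sigma^*$. For a given $y_0$, the Follower sets all other variables to their lower bounds. His cost is then a convex piecewise linear function of $y_0$. For $j=0,\dots,q$, its slope on $(q-j,\,q-j+1)$ is
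$$1-\sum_{i\le j}8^{-i}c_{\sigma(i)}.$$
For $j\le\ell$, this slope equals $2^{-j}>0$. If $\ell<q$, then $c_{\sigma(\ell+1)}\ge4^{\ell+2}$, so the slope for $j=\ell+1$ is at most $2^{-\ell}-2^{1-\ell}<0$.

The unique minimizer therefore has $y_0=q-\ell$. Among the activities $1,\dots,q$ it uses exactly $\sigma(1),\dots,\sigma(\ell)$, whose costs are $4,\dots,4^\ell$. Its basis depends only on $(\sigma,\ell)$. By the stability property, the bases and supports are unchanged for all pairs $(\sigma,\sigma^*)$ in one neighborhood of the data. Throughout a small enough neighborhood, all feedback is thus a function of $(\sigma,\ell)$, and $\sigma^*$ is the only optimal action.

Fix a deterministic policy. For $i=1,\dots,q-1$, let $N_i$ count the periods with $\ell=i-1$ that precede the first period with $\ell\ge i$. Put $N_i=\infty$ if no period has $\ell\ge i$. The time stability is at least $1+\sum_iN_i$.

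Fix $\sigma^*(1),\dots,\sigma^*(i-1)$. These values determine $\min\{\ell,i-1\}$ for every action. Simulate the policy with the feedback corresponding to this truncated length. The simulated actions agree with the true ones up to and including the first action with $\ell\ge i$.

List the $q-i+1$ remaining activities in the order in which they first occur as $\sigma(i)$ in a simulated action whose first $i-1$ entries are correct. Activities that never occur go last. The list depends only on the fixed prefix. If $\sigma^*(i)$ is its $r$-th entry, then $N_i\ge r-1$.

Choosing the last entry successively for $i=1,\dots,q-1$ gives $\sum_iN_i\ge q(q-1)/2$. If instead $\sigma^*$ is uniformly random, then $r$ is uniform given the prefix, and $\mathbb E\sum_iN_i\ge q(q-1)/4$. Averaging over the random choices of a randomized policy proves the last assertion. ■

**Proof of Proposition 2.** In both parts we assign a cost vector to each $x^*\in X$ so that $x^*$ is the only optimal action, and so that the feedback at any $x\ne x^*$ does not depend on $x^*$. A deterministic policy then follows a fixed sequence of actions until it reaches $x^*$. Taking $x^*$ outside the first $|X|-1$ terms of this sequence gives time stability at least $|X|$.

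(i) Let $X$ consist of the unit vectors $e_1,\dots,e_N$ of $\mathbb R^N$, and put $K:=N^2+2$. The constraints are $y_1\le1$, $y_0\le K$, $y_2\le K$, and
$$y_0\ge1+j^2y_1-K(1-x_j),\qquad y_2\ge(N+1-j)\,y_1-K(1-x_j)\qquad(j=1,\dots,N).$$
The Leader earns $y_1$. For $x^*=e_s$, set
$$c_0=1,\qquad c_1=s^2-2s(N+1)-\tfrac12,\qquad c_2=2s.$$
Let $\mathcal U^1$ be a box that contains these vectors and fixes only $c_0=1$.

Under action $e_j$, the rows with other indices are redundant. The Follower sets $y_0=1+j^2y_1$ and $y_2=(N+1-j)y_1$, at total cost $1+\big((j-s)^2-\tfrac12\big)y_1$. If $j=s$, he chooses $y_1=1$. If $j\ne s$, he chooses $y=(1,0,0)$, and the feedback does not depend on $s$.

(ii) Let $X:=\{x\in\{0,1\}^k:\mathbf 1^\top x=k/2\}$. The Follower's variables are $y_0\le1$ and $y_a,y'_a\le4$ for $a=1,\dots,k$, subject to
$$y_a-y_0\ge3x_a-1,\qquad y_a+y_0\ge2-3x_a,\qquad y'_a\ge1+x_a.$$
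The Leader earns $y_0$, and $\mathcal U^1=[0,k+3]^n$. Of the two displayed rows for $y_a$, one never binds, and the other reads $y_a\ge2+(2x_a-1)y_0$. So $Y(x)$ is a combinatorial cube and (A1) holds.

Given $x^*$, put $s:=2x^*-\mathbf 1$, so that $\mathbf 1^\top s=0$. Give $y_0$ the cost $k-1$, give $y_a$ the cost $2-s_a$, and for now give each $y'_a$ the cost $1$. With all other variables at their lower bounds, the cost has slope $k-1-s^\top(2x-\mathbf 1)$ in $y_0$. This slope is $-1$ if $x=x^*$, and at least $3$ otherwise. The minimizer is therefore unique, with $y_0=1$ at $x^*$ and $y_0=0$ elsewhere.

Now perturb $f$, $d$ and the nonzero entries of $F$ slightly. Consider the vertex at which $y_0=0$ and all other variables are at their lower bounds. There, $y_a$ and $y'_a$ depend only on $x_a\in\{0,1\}$, so they are affine in $x$. Replacing the constant $1$ by $(2/k)\mathbf 1^\top x$, we can write
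$$(y_a)_{a=1}^k=Px,\qquad (y'_a)_{a=1}^k=P'x\qquad(x\in X).$$
The matrices $P$ and $P'$ do not depend on $x^*$. They are close to $(4/k)\mathbf 1\mathbf 1^\top$ and $I+(2/k)\mathbf 1\mathbf 1^\top$, respectively. In particular, $P'$ is invertible and $P^\top s$ is close to zero.

Change the cost vector of the variables $y'$ to $\mathbf 1+(P')^{-\top}P^\top s$. By the stability property, all optimal bases are unchanged, and $x^*$ remains the only optimal action. At $x\ne x^*$, the response and the profit do not depend on $x^*$. The Follower's cost is
$$(2\cdot\mathbf 1-s)^\top Px+\mathbf 1^\top P'x+s^\top Px=\mathbf 1^\top(2P+P')\,x,$$
which does not depend on $x^*$ either. ■
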